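\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VAR}{\mathrm{VaR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title[Optimal estimation of distortion risk measures]{Optimal nonparametric estimation of distortion risk measures: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
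We determine which distortion risk measures can be estimated with the accuracy predicted by the central limit theorem when the loss is only known to have a finite asymptotic variance.
For piecewise monotone spectra, subject to a mild condition at endpoints where they tend to zero, we prove a dichotomy.
Either there is an adversarially robust estimator with sub-Gaussian deviations at that variance for all such losses, or no estimator is even $\sqrt N$-consistent for all of them.
An explicit criterion on the spectrum decides between the two cases.
It holds for the standard coherent examples, but fails for simple mixtures of expected shortfalls, where the optimal error exceeds the central limit rate by a factor of exact order $\sqrt{\log N/\log\log N}$.
The optimal procedure corrects the plug-in estimator by a deconvolution at every dyadic tail level.
\end{abstract}

\maketitle

\section{Introduction}

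Many of the risk measures used in finance and insurance are weighted averages of the value at risk.
Let $\varphi\colon(0,1)\to[0,\infty)$ have integral one and put $\psi(u):=\int_0^u\varphi$.
The \emph{distortion risk measure} with \emph{spectrum} $\varphi$ assigns to a loss $X$ with survival function $S(t):=\P(X>t)$ the number
\[
\rho(X):=\int_0^1\VAR_{1-u}(X)\varphi(u)\,du=\int_\R\big(\psi(S(t))-\one_{\{t<0\}}\big)\,dt .
\]
The expected shortfall $\ES_\alpha$ corresponds to $\varphi=\frac1\alpha\one_{(0,\alpha]}$.
Non-increasing spectra give the coherent members of the class, which are the mixtures of expected shortfalls \cite{Acerbi}.
We study how well $\rho(X)$ can be estimated from independent copies $X_1,\dots,X_N$ of $X$.
An estimator is any Borel function of these data.

\subsection{The central limit benchmark}

The plug-in estimator $\widehat T_N$ evaluates $\rho$ at the empirical distribution.
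Under suitable assumptions on $\varphi$ and $X$, its rescaled error $\sqrt N(\widehat T_N-\rho(X))$ is asymptotically normal with variance
\[
\sigma^2(X):=\int_\R\int_\R\varphi(S(s))\varphi(S(t))\big(\min\{S(s),S(t)\}-S(s)S(t)\big)\,ds\,dt,
\]
where $\varphi(0)=\varphi(1):=0$; see \cite{MS,Stigler}.
Let $\mathcal X$ be the class of losses for which the integral defining $\rho(X)$ converges absolutely and $\sigma(X)<\infty$.
We call $X$ \emph{regular} if $u\mapsto\VAR_{1-u}(X)$ is continuous at every discontinuity of $\varphi$ in $(0,1)$.
This is the usual side condition for asymptotic normality.

For the expected shortfall, Bartl and Eckstein \cite{BE} gave a finite sample counterpart of this limit theorem.
If the value at risk is $L$-Lipschitz on $[1-2\alpha,1-\alpha/2]$, $\varepsilon\lesssim\sqrt\alpha$ and $N\gtrsim\varepsilon^{-2}$, their estimator satisfies
\[
\P\big(|\widehat S_N-\ES_\alpha(X)|\geq\varepsilon\sigma(X)+CL\varepsilon^2\big)\leq\exp(-cN\varepsilon^2),
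\]
even if $cN\varepsilon^2$ data points are corrupted.
They expect their methods to extend to distortion risk measures \cite[Section 1.6]{BE}.
This raises the question: \emph{for which spectra is the central limit rate attainable under the sole assumption that $\sigma(X)$ is finite?}
We answer it for the following class, where $\varphi^*(u):=\varphi(1-u)$ is the reflected spectrum.

\begin{definition}\label{def:adm}
The spectrum $\varphi$ is \emph{admissible} if
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item it is locally bounded on $(0,1)$, and finitely many points cut $(0,1)$ into open intervals on which it is monotone;
\item $\varphi(2u)\leq C\varphi(u)$ and $\varphi^*(2u)\leq C\varphi^*(u)$ for some $C$ and all small $u$.
\end{enumerate}
\end{definition}

Condition (ii) follows from (i) unless $\varphi$ tends to zero at an endpoint without vanishing near it.
In particular, every mixture of the measures $\ES_\alpha$, $\alpha\in(0,\frac12]$, is admissible.
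All spectra in this paper are assumed to be admissible.

\subsection{The dichotomy}

Set $u_j:=2^{-j}$ and $J_j:=[u_j/4,4u_j]$ for $j\geq3$.
A sample of size $t$ determines a probability in $J_j$ up to an error of order $\sqrt{u_j/t}$.
The relative oscillation of the spectrum at that resolution is
\[
\kappa_j(t):=\sup\left\{\frac{|\varphi(u)-\varphi(v)|}{\varphi(u)+\varphi(v)}:u,v\in J_j,\ |u-v|\leq\sqrt{u_j/t}\right\}\in[0,1],
\]
with $0/0:=0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_N^2(\varphi):=\sup\Big\{\sum_{j\in\mathcal I}\frac{\kappa_j(\ell_jN)^2}{\ell_j}:\ \mathcal I\subset\{j:3\leq j\leq\log_2N\},\ \ell_j\geq1,\ \sum_{j\in\mathcal I}e^{-\ell_j}\leq1\Big\}.
\end{equation}
Our criterion consists of a tail condition and a roughness condition:
\begin{enumerate}[leftmargin=3em]
\item[(T)] $\psi(u)\leq Cu\varphi(u)$ for some $C$ and all small $u$;
\item[(R)] $\sup_N\Lambda_N(\varphi)<\infty$.
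\end{enumerate}

\begin{theorem}\label{thm:main}
For an admissible spectrum $\varphi$, the following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There are estimators $\widehat R_N$ such that $\sqrt N(\widehat R_N-\rho(X))$ is bounded in probability for every regular $X\in\mathcal X$.
\item There are estimators $\widehat R_N$ such that $\sqrt N(\widehat R_N-\rho(X))$ converges weakly to $\mathcal N(0,\sigma^2(X))$ for every regular $X\in\mathcal X$.
\item There are $c_0,c_1>0$, depending only on $\varphi$, with the following property. For all $\varepsilon\leq c_0$ and $N\geq2\varepsilon^{-2}$ there is an estimator $\widehat S_N$ such that, for every $X\in\mathcal X$,
\[
\P\big(|\widehat S_N-\rho(X)|>c_1\varepsilon\sigma(X)\big)\leq\exp(-N\varepsilon^2/50),
\]
even if an adversary who sees the sample modifies up to $N\varepsilon^2/40$ of its points.
\item Both $\varphi$ and $\varphi^*$ satisfy {\rm(T)} and {\rm(R)}.
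\end{enumerate}
\end{theorem}

Statement (a) concerns one distribution at a time and asks for no uniformity.
The theorem shows that it already implies the uniform finite sample bound (c), which has no second order term and needs no continuity of the value at risk.

Condition (d) holds for the expected shortfall, the range value at risk, the exponential spectrum, and the proportional hazard, dual power and Wang transforms.
It fails for Prelec's inverse-S weighting function.
These examples are checked in Section \ref{sec:examples}.

\subsection{The optimal error}

When (R) fails, the numbers $\Lambda_N$ measure how much accuracy is lost.
Let $\mathcal E_N$ be the infimum of all $r$ for which some estimator satisfies
\[
\P\big(|\widehat R_N-\rho(X)|>r\sigma(X)\big)\leq\tfrac1{10}\qquad\text{for all }X\in\mathcal X .
\]

\begin{theorem}\label{thm:rate}
Assume that $\varphi$ and $\varphi^*$ satisfy {\rm(T)}, and set $\overline\Lambda_N:=1+\max_{n\leq N}(\Lambda_n(\varphi)+\Lambda_n(\varphi^*))$.
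There are $c,C,C',N_0>0$, depending only on $\varphi$, such that for all $N\geq N_0$,
\[
c\,\overline\Lambda_N\leq\max_{N_0\leq n\leq N}\sqrt n\,\mathcal E_n\leq C\,\overline\Lambda_N\leq C'\sqrt{\frac{\log N}{\log\log N}} .
\]
\end{theorem}

For mixtures over dyadic levels, the criterion reduces to a series test.

\begin{corollary}\label{cor:dyadic}
Let $\rho=\sum_{j\geq0}p_j\ES_{2^{-j}}$ for probability weights $p_j$, and put $\delta_j:=p_j2^j/\sum_{i\leq j}p_i2^i$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The statements in Theorem \ref{thm:main} hold if and only if $\sum_j\delta_j^2/\log(e/\delta_j)<\infty$.
\item If $p_j$ is proportional to $2^{-\gamma j}$ for some $\gamma\in(0,1)$, then $\mathcal E_N\asymp\sqrt{\frac{\log N}{N\log\log N}}$ for large $N$.
\end{enumerate}
\end{corollary}

The spectrum in (ii) is within constant factors of that of the proportional hazard transform $\psi(u)=u^\gamma$.
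The two risk measures therefore have the same class $\mathcal X$ and comparable variances.
Yet one has a sub-Gaussian estimator and the other has no $\sqrt N$-consistent estimator.
Thus a guarantee at the central limit variance cannot be extended to all coherent distortion risk measures, whatever the procedure.

\subsection{The estimator}

The estimator in (c) is defined in Section \ref{sec:upper}. In outline:
\begin{enumerate}[leftmargin=2em]
\item Split the data into blocks of size about $\varepsilon^{-2}$.
\item On each block, add to the plug-in estimator one bias correction for each dyadic tail level, and adjust $\psi$ slightly at the central levels. These modifications depend only on $\varphi$ and the block size.
\item Return the median of the block estimates.
\end{enumerate}

\begin{remark}
Here is the intuition behind \eqref{eq:Lambda}.
The $\log_2N$ tail levels visible in a sample behave like almost independent experiments.
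At level $j$ the plug-in estimator can have a bias of about $\kappa_j(N)$ local standard deviations.
Standard deviations add in squares while biases add linearly, so the total bias can reach $(\sum_j\kappa_j(N)^2)^{1/2}\sigma(X)/\sqrt N$.
A deconvolution refines the resolution by a factor $\sqrt\ell$ and lowers the bias to $\kappa_j(\ell N)/\sqrt\ell$, but it amplifies noise exponentially in $\ell$.
The constraint $\sum_je^{-\ell_j}\leq1$ marks the point where this stops paying off.
The correction is needed: for some spectra satisfying (d), the median of plug-in estimators does not satisfy (c); see Remark \ref{rem:plugin}.
\end{remark}

\subsection{Related literature}

The closest finite sample result is \cite{BE}.
We take from it the formulation of the problem and the combination of the distortion representation with a median over blocks.
The median device goes back to \cite{NY}; see \cite{DLLO} for its role in sub-Gaussian mean estimation.
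The absence of the term $L\varepsilon^2$ in (c) is consistent with \cite{BE}, whose lower bound of that order concerns the plug-in estimator.

The closest asymptotic result is due to Mason and Shorack \cite{MS}.
Under regularity assumptions on the spectrum, chiefly regular variation, they showed that an $L$-statistic is asymptotically normal at rate $\sqrt N$ exactly when its asymptotic variance is positive and finite.
Theorem \ref{thm:main} identifies the regularity needed for any estimator to be asymptotically normal whenever that variance is finite.
Limit theorems for more general risk measures are given in \cite{KSZ,PW}.
Non-asymptotic bounds for plug-in estimators appear in \cite{BT,Mehta,PB}; they are expressed through ranges, moments or tail bounds of $X$ rather than $\sigma(X)$.
Kania \cite{Kania} characterizes uniform consistency for coherent risk measures on a bounded support, and \cite{MMAR} treats learning with the expected shortfall under heavy tails and contamination.

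Two ideas in our proofs come from the estimation of non-smooth functionals: approximating a functional by one with an unbiased estimator, and testing between priors that agree to high order.
See Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}, as well as \cite{JVHW,WY} for Poisson sampling and \cite{PolW} for complex-analytic methods.
Ritov and Bickel \cite{RB} showed, for other functionals, that a finite information bound need not imply $\sqrt N$-consistency.

\subsection{Extensions}

Some questions are left open.
Our constants depend on $\varphi$, whereas those in \cite{BE} are absolute, and we have not optimized them or tested the estimator numerically.
Definition \ref{def:adm} excludes spectra that tend to zero as fast as $e^{-1/u}$, and we do not treat distortions with jumps, such as the value at risk itself.
We also do not consider dependent data.

\subsection{Structure of the paper}

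Section \ref{sec:upper} constructs the estimator and proves the upper bounds.
Section \ref{sec:lower} proves the lower bounds and completes the proofs of both theorems.
Section \ref{sec:examples} treats the examples and Corollary \ref{cor:dyadic}.
Throughout, $c,C>0$ depend only on $\varphi$ and may change from line to line; further dependence is shown by a subscript.

\section{Proofs of the upper bounds in Theorem \ref{thm:main} and Theorem \ref{thm:rate}}\label{sec:upper}

In this section $\varphi$ and $\varphi^*$ satisfy (T).
Then there is a power of two $a\leq\frac1{64}$ such that $\varphi$ is monotone on $(0,4a]$ and, for $u,v\in(0,4a]$,
\begin{equation}\label{eq:doubling}
\varphi(v)\leq C\varphi(u)\ \text{ if }\tfrac u2\leq v\leq2u,\qquad\text{and}\qquad cu\varphi(u)\leq\psi(u)\leq Cu\varphi(u),
\end{equation}
and such that the same is true for $\varphi^*$.
Indeed, the first inequality follows from admissibility if $\varphi$ is non-decreasing near zero, and from $\frac u2\varphi(\frac u2)\leq\psi(u)\leq Cu\varphi(u)$ otherwise.
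It implies the lower bound on $\psi$.
In particular, $\varphi$ is either positive or identically zero on $(0,4a]$.

By iteration, there is $p\geq 0$ with $\varphi(v)\leq C(1+v/u)^p\varphi(u)$ for $u\leq a$ and $u/2\leq v\leq4a$.
Hence $\bar\psi(x):=\psi(\min\{x,4a\})$ satisfies
\begin{equation}\label{eq:growth}
|\bar\psi(x)-\psi(u)|\leq C\varphi(u)|x-u|(1+x/u)^p\qquad\text{for }x\geq0,\ 0<u\leq a;
\end{equation}
for $x<u/2$, simply use $\psi(u)\leq Cu\varphi(u)$.

\subsection{The bias correction}

We first work with a Poisson variable $B$ of mean $nu$, where $n\in\mathbb N$ is fixed.

\begin{lemma}\label{lem:deconv}
Let $\phi\colon\R\to\R$ be bounded and measurable with antiderivative $f$, and let $h\geq1/n$.
Put $\osc(x,r):=\sup_{|z|\leq r}|\phi(x+z)-\phi(x)|$ and $\omega:=\sup_x\osc(x,h)$.
There is $D\colon\mathbb N_0\to\R$ such that, with absolute constants,
\begin{equation}\label{eq:Dbound}
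|D(k)|\leq Che^{k/(10nh)^2}\int_\R\frac{\osc(k/n,h|y|)}{(1+|y|)^3}\,dy\leq C'h\omega e^{k/(10nh)^2},
\end{equation}
and $|\E[f(B/n)+D(B)]-f(u)|\leq Ch\omega$ for every $u>0$.
\end{lemma}

\begin{proof}
Fix a smooth, even, real function $\chi$ supported in $[-\frac1{20},\frac1{20}]$ with $\chi(0)=1$.
Set $\tau:=1/(nh)\leq1$ and
\[
\Psi_k(\xi):=(1+\ii\tau\xi)^ke^{-\ii k\tau\xi},\qquad Q_k(y):=\frac1{2\pi}\int_\R\chi(\xi)\Psi_k(\xi)e^{-\ii\xi y}\,d\xi .
\]
The function $Q_k$ is real. Since $\chi\Psi_k$ has value one and derivative zero at the origin, $\int Q_k=1$ and $\int yQ_k(y)\,dy=0$.
As $|\log(1+z)-z|\leq|z|^2$ for $|z|\leq\frac12$, we have $|\Psi_k|\leq e^{k\tau^2/100}$ on the complex disc of radius $\frac1{10}$.
Cauchy's estimates and four integrations by parts yield
\begin{equation}\label{eq:Q}
|Q_k(y)|\leq Ce^{k\tau^2/100}(1+|y|)^{-4}.
\end{equation}
Define $D(k):=\int f(k/n+hy)Q_k(y)\,dy-f(k/n)$. Then \eqref{eq:Dbound} follows from
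\begin{equation}\label{eq:taylor}
|f(x+hy)-f(x)-hy\phi(x)|\leq h|y|\,\osc(x,h|y|)\leq h\omega|y|(1+|y|).
\end{equation}
Next, $f(k/n)+D(k)=\int f(hz)Q_k(z-k\tau)\,dz$.
The identity $\E[(1+\ii\tau\xi)^B]=e^{\ii\xi u/h}$ gives $\E[Q_B(z-B\tau)]=Q_0(z-u/h)$.
By Fubini's theorem, which applies thanks to \eqref{eq:Q},
\[
\E[f(B/n)+D(B)]=\int_\R f(u+hy)Q_0(y)\,dy .
\]
A second use of \eqref{eq:taylor} completes the proof.
\end{proof}

The next lemma selects the resolution at each level.
Put $\lambda:=1+\Lambda_n(\varphi)$ and $\mathcal J:=\{j:1/n\leq u_j\leq a/4\}$.

\begin{lemma}\label{lem:bandwidth}
There are integers $1\leq\ell_j\leq\min\{j,nu_j\}$, $j\in\mathcal J$, such that $b_j:=\kappa_j(\ell_jn)/\sqrt{\ell_j}$ satisfies
\[
b_j^2e^{\ell_j}\leq3\lambda^2\qquad\text{and}\qquad\sum_{j\in\mathcal J}b_j^2\leq C\lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell_j$ be the largest integer $\ell\leq L_j:=\min\{j,\lfloor nu_j\rfloor\}$ with $\kappa_j(\ell n)^2/\ell\leq3\lambda^2e^{-\ell}$; note that $\ell=1$ qualifies.
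It suffices to show that $\sum_je^{-\ell_j}\leq C$.
The indices with $\ell_j=L_j$ contribute at most $\sum_{j\in\mathcal J}(e^{-j}+e^{1-nu_j})\leq C$.
For the other indices, the defining inequality fails at $\ell_j+1$.
If the sum of $e^{-\ell_j-1}$ over them exceeded one, it would lie in $[\frac12,1]$ for some subset $\mathcal I$.
Using $(\ell_j+1)_{j\in\mathcal I}$ in \eqref{eq:Lambda} would then give $\Lambda_n^2(\varphi)\geq\frac32\lambda^2$, which is impossible.
\end{proof}

For $j\in\mathcal J$, let $\varphi_j$ be the composition of $\varphi$ with the projection of $\R$ onto $J_j$, and let $\psi_j$ be the antiderivative of $\varphi_j$ that equals $\psi$ on $J_j$.
Let $D_j$ be given by Lemma \ref{lem:deconv} for $\varphi_j$ and $h_j:=\sqrt{u_j/(\ell_jn)}\geq1/n$.
We glue these corrections using the partition of unity $\theta_j(x):=(1-|j+\log_2x|)_+$, with $\theta_j(0):=0$. Set
\[
D(k):=\sum_{j\in\mathcal J}\theta_j(k/n)D_j(k),\qquad G(k):=\bar\psi(k/n)+D(k),\qquad s(u):=\varphi(u)\sqrt{u/n}.
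\]

\begin{lemma}\label{lem:G}
The following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $D(k)=0$ unless $0<k/n<a/2$, and in that case $|D(k)|\leq C\lambda s(k/n)\leq C'\lambda\psi(k/n)$.
\item $\E[(G(B)-\psi(u))^2]\leq C\lambda^2s(u)^2$ for $u\in[1/n,a]$.
\item There are $\beta_i\geq0$ with $\sum_i\beta_i^2\leq C\lambda^2$ such that $|\E[G(B)]-\psi(u)|\leq\beta_is(u)$ for $u\in[1/n,a]\cap(u_{i+1},u_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:doubling}, the quantity $h\omega$ in Lemma \ref{lem:deconv} is at most $Cb_js(u_j)$. Hence
\begin{equation}\label{eq:Dj}
|D_j(k)|\leq Cb_js(u_j)\exp\Big(\frac{k\ell_j}{100nu_j}\Big),
\end{equation}
which by Lemma \ref{lem:bandwidth} is at most $C\lambda s(u_j)$ when $k/n\leq4u_j$.
Together with $s(x)\leq x\varphi(x)$ for $x\geq1/n$, this proves (i).

Write $x:=B/n$. Since $nu\geq1$, we have $\E|x-u|^q\leq C_q(u/n)^{q/2}$ for every $q\geq1$.
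By (i), $|D(B)|\leq C\lambda\varphi(u)|x-u|$ if $x<u/2$, and $|D(B)|\leq C\lambda s(u)(1+x/u)^{p+1}$ otherwise.
These bounds and \eqref{eq:growth} imply (ii).

For (iii), set $G_j(k):=\psi_j(k/n)+D_j(k)$.
Combining Lemma \ref{lem:deconv}, Lemma \ref{lem:bandwidth}, \eqref{eq:Dj} and the bound $\E[e^{tB}]\leq e^{2nut}$ for $t\in[0,1]$, we obtain for $u\in J_j$ that
\[
|\E[G_j(B)]-\psi(u)|\leq Cb_js(u),\qquad\E[(G_j(B)-\psi(u))^2]\leq C\lambda^2s(u)^2 .
\]
Let $u\in[2/n,a/4]$, so that $\sum_{j\in\mathcal J}\theta_j(u)=1$, and put $\Delta:=G(B)-\sum_{j\in\mathcal J}\theta_j(u)G_j(B)$.
Then $\E[\Delta^2]\leq C\lambda^2s(u)^2$.
In the event $\{|x-u|\leq u/2\}$ we have $\psi_j(x)=\bar\psi(x)$ whenever $\theta_j(u)\neq0$, and therefore
\[
|\Delta|=\Big|\sum_{j\in\mathcal J}(\theta_j(x)-\theta_j(u))D_j(B)\Big|\leq C\lambda s(u)\frac{|x-u|}u .
\]
The complementary event has probability at most $4/(nu)$.
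By the Cauchy--Schwarz inequality, $\E|\Delta|\leq C\lambda s(u)/\sqrt{nu}$.
We may thus take $\beta_i:=C(b_i+b_{i+1}+\lambda/\sqrt{nu_i})$ when $(u_{i+1},u_i]\subset[2/n,a/4]$.
At most five other dyadic intervals meet $[1/n,a]$, and for those (ii) allows $\beta_i:=C\lambda$.
\end{proof}

To combine the levels we use the known maximal correlation of a Poisson process (cf.\ \cite{DKS}). We include the short proof.

\begin{lemma}\label{lem:corr}
Let $(B_u)$ be a Poisson process with rate $n$, let $0<u\leq v$, and let $f(B_u)$ and $g(B_v)$ be square integrable. Then
\[
\mathrm{Cov}[f(B_u),g(B_v)]^2\leq\frac uv\,\V[f(B_u)]\,\V[g(B_v)].
\]
\end{lemma}

\begin{proof}
The Charlier polynomials, defined by $(1+z)^ke^{-zt}=\sum_{q\geq0}P_q(k;t)(z\sqrt t)^q/\sqrt{q!}$, form an orthonormal basis for the Poisson distribution with mean $t$.
By independence of the increments, $\E[(1+z)^{B_u}e^{-znu}(1+w)^{B_v}e^{-wnv}]=e^{nuzw}$.
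Comparing coefficients gives $\E[P_q(B_u;nu)P_{q'}(B_v;nv)]=\one_{\{q=q'\}}(u/v)^{q/2}$.
Now expand $f$ and $g$.
\end{proof}

\subsection{The block estimator}

Set $n:=\lfloor N-N^{2/3}\rfloor$, and let $D$ and $D^*$ be the corrections built from $\varphi$ and $\varphi^*$.
Let $g\colon[0,1]\to\R$ agree with $\psi$ outside $(2a,1-2a)$; it will be specified below.

\begin{definition}\label{def:est}
Let $M$ be Poisson with mean $n$ and independent of the data.
If $n/2\leq M\leq N$, put $Y(t):=|\{i\leq M:X_i>t\}|$ and
\[
\widetilde R_N:=\int_\R\Big(g\Big(\frac{Y(t)}M\Big)+D(Y(t))-D^*(M-Y(t))-\one_{\{t<0\}}\Big)\,dt .
\]
Otherwise put $\widetilde R_N:=0$.
The estimator $\widehat R_N$ is the lower median of the conditional distribution of $\widetilde R_N$ given the data.
\end{definition}

The integrand has bounded support by Lemma \ref{lem:G}(i), and $\widehat R_N$ is a deterministic function of the data.

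We may assume that $X_i=\VAR_{1-U_i}(X)$ for independent uniform variables $U_1,U_2,\dots$ that are independent of $M$.
For every random variable $W$ determined by the $U_i$ and every $t\geq0$, the definition of the median gives
\begin{equation}\label{eq:derandom}
\P(|\widehat R_N-W|>t)\leq2\,\P(|\widetilde R_N-W|>t).
\end{equation}
The counts $B_u:=|\{i\leq M:U_i<u\}|$ form a Poisson process with rate $n$, and $Y(t)=B_{S(t)}$.
Let $\mu$ be the image of Lebesgue measure under $S$, restricted to $(0,1)$.
It is finite on compact subsets of $(0,1)$, and its atoms are the jumps of $u\mapsto\VAR_{1-u}(X)$.
If $n/2\leq M\leq N$, then
\[
\widetilde R_N-\rho(X)=\int e\,d\mu,\qquad e(u):=g(B_u/M)+D(B_u)-D^*(M-B_u)-\psi(u).
\]
For $K\geq1$, let $\Omega_K$ be the event that for all $u\in(0,1]$,
\[
|B_u/n-u|\leq K/\sqrt n,\qquad B_u\leq Knu,\qquad M-B_{1-u}\leq Knu .
\]
Doob's inequalities, applied to the martingale $B_u-nu$ and to the reverse martingale $B_u/(nu)$ and its reflection, give $\P(\Omega_K)\geq1-3/K$.
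From now on, $N$ exceeds a threshold depending only on $K$ and $\varphi$.
In $\Omega_K$ we then have $n/2\leq M\leq N$ and
\begin{equation}\label{eq:dkw}
\sup_u|B_u/M-u|\leq r:=4K/\sqrt n\leq a/2 .
\end{equation}

For $\eta\leq a$, set $\sigma_\eta^2:=\iint_{(0,\eta]^2}\varphi(u)\varphi(v)\min\{u,v\}\,\mu(du)\mu(dv)$.
Then $\sigma_\eta^2\leq2\sigma^2(X)$, and $\sigma_\eta\to0$ as $\eta\to0$.

\begin{lemma}\label{lem:tail}
With probability at least $1-4/K$, the event $\Omega_K$ occurs and
\[
\Big|\int_{(0,\eta]}e\,d\mu\Big|\leq C_K\frac{\lambda\sigma_\eta}{\sqrt n}.
\]
By reflection, the analogous statement holds on $[1-\eta,1)$, with $\varphi^*$ in place of $\varphi$.
\end{lemma}

\begin{proof}
Let $d_i$ be the $\mu$-integral of $\varphi(u)\sqrt u$ over $(u_{i+1},u_i]\cap(0,\eta]$.
Since $\sqrt{uv}\leq\sqrt2\min\{u,v\}$ within a dyadic interval, $\sum_id_i^2\leq\sqrt2\sigma_\eta^2$.
Consequently,
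\begin{equation}\label{eq:small}
\int_{(0,\min\{v,\eta\}]}u\varphi(u)\,\mu(du)\leq C\sqrt v\,\sigma_\eta\qquad\text{for all }v>0 .
\end{equation}

\emph{Step 1:}
In $\Omega_K$ and for $u\leq a$, both $B_u/M$ and $B_u/n$ are at most $2a$, and the term with $D^*$ vanishes. Thus
\[
e(u)=\big(\psi(B_u/M)-\psi(B_u/n)\big)+\big(G(B_u)-\psi(u)\big).
\]
Because $B_u\leq Knu$, \eqref{eq:doubling} and \eqref{eq:growth} give $\psi(B_u/n)\leq C_Ku\varphi(u)$.
Since $|n/M-1|\leq2K/\sqrt n$, \eqref{eq:doubling} bounds the first bracket in absolute value by $C_K\psi(B_u/n)/\sqrt n$.
By Lemma \ref{lem:G}(i), the second is bounded by $C_K\lambda u\varphi(u)$.
So, by \eqref{eq:small}, the integral of the first bracket and the integral of the second over $u<1/n$ are both within the claimed bound.

\emph{Step 2:}
It remains to control $Z:=\int_{[1/n,\eta]}(G(B_u)-\psi(u))\,\mu(du)$.
Lemma \ref{lem:G}(iii) gives
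\[
|\E[Z]|\leq\frac1{\sqrt n}\sum_i\beta_id_i\leq C\frac{\lambda\sigma_\eta}{\sqrt n}.
\]
By Lemma \ref{lem:G}(ii) and Lemma \ref{lem:corr},
\[
\V[Z]\leq C\lambda^2\iint_{(0,\eta]^2}\sqrt{\frac{\min\{u,v\}}{\max\{u,v\}}}\,s(u)s(v)\,\mu(du)\mu(dv)=C\frac{\lambda^2\sigma_\eta^2}n .
\]
Chebyshev's inequality yields the required bound on $Z$ with probability at least $1-1/K$.
\end{proof}

At the central levels the spectrum may vanish, and there the error has to vanish too.
This dictates the choice of $g$.

\begin{proposition}\label{prop:upper}
There is $N_0$ such that for all $N\geq N_0$, a suitable $g$ and every $X\in\mathcal X$,
\[
\P\Big(|\widehat R_N-\rho(X)|>C\big(1+\Lambda_n(\varphi)+\Lambda_n(\varphi^*)\big)\frac{\sigma(X)}{\sqrt N}\Big)\leq\frac1{10}.
\]
\end{proposition}

\begin{proof}
We claim that there is $r_0>0$ such that
\begin{equation}\label{eq:chord}
\psi(v)-\psi(u)\leq2(v-u)(\varphi(u)+\varphi(v))\qquad\text{if }a\leq u<v\leq1-a,\ v-u\leq r_0 .
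\end{equation}
This is clear if $\varphi$ is monotone on $[u,v]$.
Otherwise, for small $r_0$, the interval $[u,v]$ contains exactly one of the cut points $z$ from Definition \ref{def:adm}.
To the left of $z$, either $\varphi$ is non-increasing, or it is non-decreasing with a finite limit, which is at most $2\varphi(u)$ for small $r_0$.
In both cases $\varphi\leq2\varphi(u)$ on $(u,z)$.
Likewise $\varphi\leq2\varphi(v)$ on $(z,v)$, and \eqref{eq:chord} follows.

Take $K:=160$ and $r$ as in \eqref{eq:dkw}, with $N$ so large that $2r\leq r_0$. Define
\[
g(x):=\inf_{|v-x|\leq r}\big(\psi(v)+4r\varphi(v)\big)\qquad\text{for }x\in(2a,1-2a).
\]
Then $|g(x)-\psi(u)|\leq Cr\varphi(u)$ whenever $u\in(a,1-a)$ and $|x-u|\leq r$.
For $x\in(2a,1-2a)$ this follows from \eqref{eq:chord}, and for the other $x$ from \eqref{eq:doubling}.
In $\Omega_K$, both corrections in $e(u)$ vanish for $u\in(a,1-a)$. Therefore
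\[
\Big|\int_{(a,1-a)}e\,d\mu\Big|\leq Cr\int_{(a,1-a)}\varphi\,d\mu\leq\frac{Cr\sigma(X)}a,
\]
because $\min\{u,v\}-uv\geq a^2$ on $(a,1-a)^2$.
Apply Lemma \ref{lem:tail} with $\eta=a$ at both ends.
Then $\widetilde R_N$ obeys the asserted error bound outside an event of probability $8/K=\frac1{20}$, and \eqref{eq:derandom} completes the proof.
\end{proof}

\begin{proof}[Proof of {\rm(d)}$\Rightarrow${\rm(c)} in Theorem \ref{thm:main}]
Let $c_0:=N_0^{-1/2}$ and $m:=\lceil\varepsilon^{-2}\rceil$.
Form $k:=\lfloor N/m\rfloor\geq N\varepsilon^2/4$ disjoint blocks of size $m$.
Let $\widehat S_N$ be a median of the estimators of Proposition \ref{prop:upper}, computed on each block.
By (R), before corruption each block has error above $c_1\varepsilon\sigma(X)$ with probability at most $\frac1{10}$.
By Hoeffding's inequality, fewer than $0.3k$ blocks do so, except with probability $e^{-0.08k}\leq e^{-N\varepsilon^2/50}$.
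The adversary alters at most $N\varepsilon^2/40\leq0.1k$ blocks.
More than half of the block estimates are then accurate, and so is their median.
\end{proof}

\begin{proof}[Proof of {\rm(d)}$\Rightarrow${\rm(b)} in Theorem \ref{thm:main}]
Use Definition \ref{def:est} with $g=\psi$.
Let $X\in\mathcal X$ be regular, so that $\varphi$ is continuous $\mu$-almost everywhere.
Fix $K$ and $\eta\leq a$, and put $I:=(\eta,1-\eta)$ and
\[
W_m:=\frac1m\sum_{i=1}^m\int_I\varphi(u)(\one_{\{U_i<u\}}-u)\,\mu(du).
\]

\emph{Step 1:}
We show that $\int_Ie\,d\mu=W_M+o(n^{-1/2})$, uniformly in the event $\Omega_K$.
By \eqref{eq:dkw}, the error made by linearizing $\psi$ is at most
\[
\int_I\sup_{|x-u|\leq r}|\psi(x)-\psi(u)-\varphi(u)(x-u)|\,\mu(du),
\]
which is $o(r)$ by dominated convergence.
For $u\in I$ and large $N$, only indices with $u_j\geq\eta/4$ contribute to $D(B_u)$.
As $\ell_j\leq j$ and $h_j\leq n^{-1/2}$, the first inequality in \eqref{eq:Dbound} gives
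\[
\sqrt n\,|D(B_u)|\leq C_\eta\sum_{j\in\mathcal J,\,u_j\geq\eta/4}\int_\R\sup_{|z|\leq(K+|y|)/\sqrt n}|\varphi_j(u+z)-\varphi_j(u)|\frac{dy}{(1+|y|)^3}.
\]
The right-hand side is deterministic and bounded, and it tends to zero at continuity points of $\varphi$.
Hence its $\mu$-integral over $I$ tends to zero. The same argument applies to $D^*$.

\emph{Step 2:}
We have $\E[(W_m-W_N)^2]=\V[W_1]\,|\frac1m-\frac1N|$.
Since $M$ is independent of the $U_i$ and $M/N\to1$ in probability, $\sqrt N(W_M-W_N)\to0$ in probability.
Combine this with Step 1, Lemma \ref{lem:tail}, condition (R) and \eqref{eq:derandom}. For every $t>0$,
\[
\limsup_{\eta\to0}\limsup_{N\to\infty}\P\big(\sqrt N|\widehat R_N-\rho(X)-W_N|>t\big)\leq16/K .
\]
As $K$ is arbitrary, the left-hand side is zero.
For fixed $\eta$, $\sqrt NW_N$ converges weakly to $\mathcal N(0,\V[W_1])$, and $\V[W_1]\to\sigma^2(X)$ as $\eta\to0$.
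This proves (b).
\end{proof}

\section{On the optimality}\label{sec:lower}

The lower bounds use \emph{step losses}
\[
X=\sum_kw_k\one_{\{U\leq v_k\}} .
\]
Here $U$ is uniform, the weights $w_k$ are positive, and the levels $v_1>v_2>\cdots$ in $(0,1)$ are finite in number or tend to zero.
Such a loss takes the value $w_1+\dots+w_k$ with probability $v_k-v_{k+1}$, where $v_0:=1$ and a finite sequence is continued by zero. Thus
\[
\rho(X)=\sum_kw_k\psi(v_k),\qquad\sigma(X)\leq\bar\sigma(X):=\Big\|\sum_kw_k\varphi(v_k)\one_{\{U\leq v_k\}}\Big\|_{L^2}.
\]
It is regular if all levels are continuity points of $\varphi$.
Sums of step losses are always formed with the same $U$, so $\rho$ is additive and $\bar\sigma$ is subadditive.
In a \emph{random} step loss, the parameters are drawn once, before sampling, and $\rho$ and $\bar\sigma$ are evaluated given the parameters.

\subsection{A single tail level}

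We need oscillating functions that detect the variation of a monotone function but are almost invisible in a sample.
The following is a Littlewood--Paley form of Marchaud's inequality.

\begin{lemma}\label{lem:wavelet}
There are real Schwartz functions $V_0,V_1,\dots$ and an absolute constant $C$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $|V_q|\leq C$, and $V_q''=2\operatorname{Re}F_q$ on $\R$ for an entire function $F_q$ satisfying $|F_q(z)|\leq Ce^{-\operatorname{Im}z}(1+|z|)^{-4}$ when $\operatorname{Im}z\geq0$.
\item For every finite positive measure $\nu$, every $x\in\R$ and every $h>0$, there is $q\geq0$ with
\[
\int V_q\Big(\frac{u-x}{2^qh}\Big)\nu(du)\geq\frac{2^{q/2}}4\,\nu([x-h,x+h]).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth even $\gamma$ supported in $[-2,2]$ such that $\Gamma(y):=\int\gamma(\xi)e^{\ii\xi y}d\xi\geq\one_{[-1,1]}(y)$.
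A large multiple of the convolution square of an even non-negative bump on $[-1,1]$ will do.
Let $\chi_0$ be smooth and even, equal to one on $[-2,2]$ and supported in $[-4,4]$.
Then $\chi_1(\xi):=\chi_0(\xi)-\chi_0(2\xi)$ is supported in $\{1\leq|\xi|\leq4\}$. Put
\[
V_q(y):=\int_\R\gamma(2^{-q}\xi)\chi_1(\xi)e^{\ii\xi y}\,d\xi,\qquad F_q(z):=-\int_1^4\xi^2\gamma(2^{-q}\xi)\chi_1(\xi)e^{\ii\xi z}\,d\xi .
\]
Integration by parts gives (i).
Since $\sum_{q\geq0}\chi_1(2^q\xi)=1$ for $0<|\xi|\leq2$, we have $\Gamma(y)=\sum_{q\geq0}2^{-q}V_q(2^{-q}y)$.
Insert $y=(u-x)/h$ and integrate against $\nu$. Then (ii) follows from $\sum_q2^{-q/2}<4$.
\end{proof}

In the next two results, $\varphi$ and $\varphi^*$ satisfy (T) and $a$ is as in \eqref{eq:doubling}.

\begin{lemma}\label{lem:one}
Let $A$ be sufficiently large, $1/N\leq u_j\leq a/2$ and $\ell\geq1$.
Put $m:=Nu_j$, $\kappa:=\kappa_j(\ell N)$ and $b:=\kappa/\sqrt\ell$, and assume that $b\geq Am^{-1/8}$.
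Then there are an integer $q\geq0$ with $2^q\leq C\kappa^{-2}$ and random levels $v^+,v^-\in[u_j/8,8u_j]$, almost surely continuity points of $\varphi$, such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item With $s:=2^q\varphi(u_j)\sqrt{u_j/N}$,
\[
\E[\psi(v^+)]-\E[\psi(v^-)]\geq c2^{q/2}bs\qquad\text{and}\qquad\V[\psi(v^\pm)]\leq Cs^2 .
\]
\item Consider a step loss with fixed weights, one level equal to $v^\pm$, and all other levels fixed outside $(u_j/16,16u_j)$.
For $n\leq N/(A4^q)$, the two resulting laws of a sample of size $n$ have total variation distance at most $C(e^{-A\ell/64}+A^{-2}m^{-1/4})$.
\end{enumerate}
The constants do not depend on $A$.
\end{lemma}

\begin{proof}
\emph{Step 1:} We construct the levels.
Note that $\varphi(u_j)>0$, because $\kappa>0$.
Let $\phi$ be the composition of $\varphi$ with the projection onto $[u_j/8,8u_j]$, and let $f$ be its antiderivative that equals $\psi$ on this interval.
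The function $\phi$ is monotone, and $\nu:=|d\phi|$ has mass at most $C\varphi(u_j)$.
Put $h:=\sqrt{u_j/(\ell N)}$.
There are two points of $J_j$, at distance at most $h$, at which the values of $\varphi$ differ by at least $c\kappa\varphi(u_j)$.
Let $x$ be a continuity point of $\varphi$ between them.
Lemma \ref{lem:wavelet} provides $q$ such that, with $H:=2^qh$,
\begin{equation}\label{eq:coef}
C\varphi(u_j)\geq\int V_q\Big(\frac{u-x}H\Big)\nu(du)\geq c2^{q/2}\kappa\varphi(u_j).
\end{equation}
In particular $2^q\leq C\kappa^{-2}$. Since $\kappa\geq b\geq Am^{-1/8}$, the number $T:=u_j/(8H)$ satisfies
\begin{equation}\label{eq:T}
T\geq c\kappa^2\sqrt m\geq cA^2m^{1/4}\qquad\text{and}\qquad\kappa T\geq cA^3 .
\end{equation}
For a small absolute constant $c_*$, let the law of $Y^\pm$ consist of the density $c_*(V_q'')_\pm$ and an atom at zero carrying the remaining mass.
As $\int V_q''=0$, the two laws differ by exactly $c_*V_q''(y)\,dy$.
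Moreover $\E[(Y^\pm)^2]\leq C$. Set
\[
v^\pm:=x+HY^\pm\one_{\{|Y^\pm|\leq T\}}\in[u_j/8,8u_j].
\]
Almost surely these levels avoid the countably many discontinuities of $\varphi$.

\emph{Step 2:} We prove (i).
The function $f$ is $C\varphi(u_j)$-Lipschitz and $\varphi(u_j)H=s/\sqrt\ell$, which gives the variance bound.
Two integrations by parts and \eqref{eq:coef} show that
\[
|\E[f(x+HY^+)]-\E[f(x+HY^-)]|=c_*H\int V_q\Big(\frac{u-x}H\Big)\nu(du)\geq c2^{q/2}\kappa\varphi(u_j)H=c2^{q/2}bs .
\]
The truncation at $T$ changes each expectation by at most $C\varphi(u_j)H/T$.
By \eqref{eq:T}, this is at most a quarter of the last bound when $A$ is large.
After exchanging $v^+$ and $v^-$ if necessary, (i) follows.

\emph{Step 3:} We prove (ii).
As the distinguished level $v$ varies in $[u_j/8,8u_j]$, the values of the step loss stay fixed.
Only two of their probabilities change.
They have the form $v-v'$ and $v''-v$, and both are at least $u_j/16$.
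The probability $L_\omega(v)$ of each outcome $\omega$ of the sample is therefore a polynomial in $v$.
Using $|y+\ii t|\leq y+t^2/(2y)$ for $y>0$, we obtain
\[
\sum_\omega|L_\omega(v+\ii t)|\leq(1+16t^2/u_j)^n .
\]
We have $nH^2/u_j\leq1/(A\ell)$. Hence, on the rectangle $|\operatorname{Re}z|\leq T$, $0\leq\operatorname{Im}z\leq A\ell/32$,
\begin{equation}\label{eq:complex}
\sum_\omega|L_\omega(x+Hz)|\leq\exp\Big(\frac{16(\operatorname{Im}z)^2}{A\ell}\Big)\leq e^{\operatorname{Im}z/2}.
\end{equation}
Up to sign, the two probabilities of $\omega$ differ by
\[
2c_*\operatorname{Re}\int_{-T}^TF_q(y)L_\omega(x+Hy)\,dy+c_*L_\omega(x)\int_{|y|>T}V_q''(y)\,dy .
\]
Move the first integral to the other three sides of the rectangle, take absolute values and sum over $\omega$.
By \eqref{eq:complex} and Lemma \ref{lem:wavelet}(i), the top side contributes at most $Ce^{-A\ell/64}$.
The vertical sides and the second term contribute at most $C/T$.
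Now use \eqref{eq:T}.
\end{proof}

\subsection{Combining the levels}

\begin{proposition}\label{prop:many}
Let $\eta\leq a/2$, and suppose that $\Lambda:=\Lambda_N(\varphi)$ satisfies $\Lambda^2\geq C_0\log(1/\eta)$, where $C_0$ is a large constant depending on $\varphi$.
Then there are an integer $n\in[\sqrt N,N]$ and a random step loss $Z$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Almost surely, $Z$ is regular, its levels lie in $[\frac1{8N},8\eta]$, and $\rho(Z)+\bar\sigma(Z)\leq C$.
\item Let $t>0$, and let $Z_0$ be zero or a fixed step loss with finite risk and no level in $[\frac1{16N},16\eta]$.
For $X:=Z_0+tZ$ and every estimator $\widehat R_n$,
\[
\P\big(|\widehat R_n-\rho(X)|>ct\Lambda/\sqrt n\big)\geq\tfrac14,
\]
where the probability is taken over both the parameters of $Z$ and the sample.
\end{enumerate}
If $\inf_{j,t}\kappa_j(t)>0$, then in addition $n\geq cN$.
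\end{proposition}

\begin{proof}
\emph{Step 1:}
Choose $\mathcal I$ and $(\ell_j)$ in \eqref{eq:Lambda} such that the numbers $b_j:=\kappa_j(\ell_jN)/\sqrt{\ell_j}$ satisfy $\sum_jb_j^2\geq\Lambda^2/2$.
Put $m_j:=Nu_j$, so that $\sum_jm_j^{-1/4}\leq C$.
For $A\geq64$ we also have $\sum_je^{-A\ell_j/64}\leq e^{1-A/64}$.
We can thus fix a large $A$, depending only on $\varphi$, for which the bounds in Lemma \ref{lem:one}(ii) sum to at most $\frac1{10}$.

Discard all $j$ with $u_j>\eta$ or $b_j<Am_j^{-1/8}$.
This lowers $\sum_jb_j^2$ by at most $\log_2(1/\eta)+CA^2\leq\Lambda^2/4$.
Next keep only one residue class modulo $8$, chosen so that $\sum_jb_j^2\geq\Lambda^2/32$.
Lemma \ref{lem:one} assigns an integer $q_j$ and levels $v_j^\pm$ to each remaining $j$.
Since $\sum_{q\geq0}2^{-q-1}=1$, there is $q$ such that $\mathcal I':=\{j:q_j=q\}$ satisfies
\[
\|b\|^2:=\sum_{j\in\mathcal I'}b_j^2\geq2^{-q}\Lambda^2/64 .
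\]
Set $n:=\lfloor N/(A4^q)\rfloor$.
For $j\in\mathcal I'$ we have $4^q\leq Cb_j^{-4}\leq CA^{-4}\sqrt N$, so $n\geq\sqrt N$ provided that $A$ was chosen large enough.
If the $\kappa_j$ are bounded below, then $q\leq C$ and $n\geq cN$.

\emph{Step 2:}
Draw the levels independently for different $j$, and define
\[
Z^\pm:=\sum_{j\in\mathcal I'}w_j\one_{\{U\leq v_j^\pm\}},\qquad w_j:=\frac{b_j}{\|b\|\varphi(u_j)\sqrt{u_j}} .
\]
Let $Z$ be $Z^+$ or $Z^-$ with equal probability. By \eqref{eq:doubling},
\[
\rho(Z)\leq C\sum_j\frac{b_j\sqrt{u_j}}{\|b\|}\leq C,\qquad\bar\sigma^2(Z)\leq C\sum_{j,k}\frac{b_jb_k}{\|b\|^2}2^{-|j-k|/2}\leq C,
\]
which gives (i). By Lemma \ref{lem:one}(i) and $2^{q/2}\|b\|\geq\Lambda/8$,
\[
\E[\rho(Z^+)]-\E[\rho(Z^-)]\geq4\Delta,\qquad\Delta:=\frac{c\Lambda2^q}{\sqrt N},\qquad\V[\rho(Z^\pm)]\leq\frac{C4^q}N .
\]
For large $C_0$, Chebyshev's inequality shows that $|\rho(Z^\pm)-\E[\rho(Z^\pm)]|<\Delta$ with probability at least $\frac9{10}$.

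\emph{Step 3:}
Replace the levels $v_j^+$ by $v_j^-$ one at a time.
Distinct indices in $\mathcal I'$ differ by at least $8$, so Lemma \ref{lem:one}(ii) applies at each step, conditionally on the other levels.
Thus the laws of the samples from $Z_0+tZ^+$ and $Z_0+tZ^-$ have total variation distance at most $\frac1{10}$.
Every test for the sign therefore errs with probability at least $\frac9{20}$.

Consider the test that compares $\widehat R_n$ with the midpoint of the two values $\rho(Z_0)+t\E[\rho(Z^\pm)]$.
It is correct whenever $|\widehat R_n-\rho(X)|\leq t\Delta$ and the event from Step 2 occurs.
Hence $\P(|\widehat R_n-\rho(X)|>t\Delta)\geq\frac9{20}-\frac1{10}>\frac14$.
Finally, $\Delta\geq c\Lambda/\sqrt{2An}$.
\end{proof}

\subsection{Failure for a fixed distribution}

The hard distributions above depend on the sample size. We now merge them into one.

\begin{proposition}\label{prop:fixed}
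Suppose that {\rm(d)} in Theorem \ref{thm:main} fails.
For every sequence of estimators $\widehat R_N$ there is a regular $X\in\mathcal X$ such that
\[
\limsup_{N\to\infty}\P\big(\sqrt N|\widehat R_N-\rho(X)|>K\big)\geq\tfrac14\qquad\text{for every }K>0 .
\]
\end{proposition}

\begin{proof}
It suffices to construct a random loss distribution, almost surely regular and in $\mathcal X$, and integers $n_k\to\infty$ such that
\begin{equation}\label{eq:goal}
\P\big(|\widehat R_{n_k}-\rho(X)|>c2^k/\sqrt{n_k}\big)\geq\tfrac14\qquad\text{for all }k .
\end{equation}
Indeed, let $\pi_k$ be this probability conditional on the distribution.
Fatou's lemma gives $\E[\limsup_k\pi_k]\geq\frac14$, so some realization has the required property.
Passing from $(\varphi,X)$ to $(\varphi^*,-X)$ changes the sign of $\rho$ and preserves $\sigma$ and regularity.
Hence only two cases need to be considered.

\emph{Case 1: $\varphi$ violates {\rm(T)}.}
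Then $\varphi$ is positive and non-increasing near zero.
We can choose continuity points $v_1>v_2>\cdots$ with $v_k\leq100^{-k}$ and $\psi(v_k)\geq4^kv_k\varphi(v_k)$.
For independent fair bits $\epsilon_k\in\{0,1\}$, let
\[
X:=\sum_k\epsilon_kw_k\one_{\{U\leq v_k\}},\qquad w_k:=2^k\sqrt{v_k}/\psi(v_k).
\]
Then $\rho(X)\leq\sum_k5^{-k}$ and $\bar\sigma(X)\leq\sum_k2^{-k}$.
Put $n_k:=\lfloor1/(10v_k)\rfloor$.
Flipping $\epsilon_k$ changes a sample of size $n_k$ with probability at most $\frac1{10}$, but changes $\rho(X)$ by $2^k\sqrt{v_k}\geq2^k/\sqrt{20n_k}$.
This implies \eqref{eq:goal} with $c=\frac1{10}$.

\emph{Case 2: {\rm(T)} holds at both ends and $\varphi$ violates {\rm(R)}.}
Start with $\eta_1:=a/2$.
Given $\eta_k$, choose $N_k\geq1/\eta_k$ with $\Lambda_{N_k}^2(\varphi)\geq\max\{16^k,C_0\log(1/\eta_k)\}$, and then choose $\eta_{k+1}<1/(256N_k)$.
The intervals $[\frac1{16N_k},16\eta_k]$ are disjoint.
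Let $n_k$ and $Z_k$ be given by Proposition \ref{prop:many}, with independent parameters for different $k$, and put $X:=\sum_k2^{-k}Z_k$.
Almost surely, $X$ is regular and $\rho(X)+\bar\sigma(X)\leq C$.
Conditioning on the parameters of all summands but the $k$-th, Proposition \ref{prop:many}(ii) yields \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Section \ref{sec:upper} shows that (d) implies (b) and (c), and (b) clearly implies (a).
If (d) fails, Proposition \ref{prop:fixed} rules out (a).
It also rules out (c): with $\varepsilon=10/\sqrt N$, (c) would give $\P(\sqrt N|\widehat S_N-\rho(X)|>10c_1\sigma(X))\leq e^{-2}<\frac14$ for all large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The middle inequality follows from Proposition \ref{prop:upper}.
For the last one, put $L:=\log_2N$.
If $\sum_je^{-\ell_j}\leq1$, then at most $\sqrt L$ indices satisfy $\ell_j\leq\frac12\log L$.
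Hence $\Lambda_n^2\leq\sqrt L+2L/\log L$ for all $n\leq N$.

We turn to the lower bound.
Let $u$ be a continuity point with $\varphi(u)>0$.
For small $c'$, samples of size $N$ from the Bernoulli distributions with parameters $u$ and $u+c'/\sqrt N$ have total variation distance at most $\frac12$.
Their risks differ by at least $c/\sqrt N$, and $\sigma\leq C$ for both.
Thus $\sqrt N\mathcal E_N\geq c$, which settles the case where $\overline\Lambda_N$ is below a large constant.

Otherwise, after a reflection if needed, $\Lambda_{N'}(\varphi)\geq\overline\Lambda_N/3$ for some $N'\leq N$.
As $\Lambda_{N'}^2(\varphi)\leq\log_2N'$, we have $N'\geq N_0^2$.
Proposition \ref{prop:many}, with $\eta=a/2$, $Z_0=0$ and $t=1$, gives $n\in[N_0,N]$ with $\sqrt n\,\mathcal E_n\geq c\overline\Lambda_N$.
\end{proof}

\section{Explicit computations for smooth spectra and dyadic mixtures}\label{sec:examples}

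\begin{lemma}\label{lem:smooth}
Each of the following implies that $\varphi$ satisfies {\rm(T)} and {\rm(R)}.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\varphi$ vanishes near zero.
\item $\varphi$ has a finite positive limit at zero.
\item Near zero, $\varphi$ is positive and continuously differentiable, and $u\varphi'(u)/\varphi(u)$ has a limit in $(-1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\kappa_j\leq1$, only large $j$ matter for (R), and (i) is immediate.
In case (ii), (T) is clear, and $\kappa_j\leq C|\varphi(u_j/4)-\varphi(4u_j)|$ is summable by monotonicity.
In case (iii), $u^{1-\gamma}\varphi(u)$ is increasing near zero for some $\gamma>0$, so $\psi(u)\leq u\varphi(u)/\gamma$.
Moreover $\kappa_j(\ell N)^2\leq C/(Nu_j)$, and the sum of these bounds over $j\leq\log_2N$ is at most $C$.
\end{proof}

Parts (i) and (ii) cover both ends of the spectrum for finite mixtures of expected shortfalls, for the range value at risk (where $\varphi$ is a normalized indicator of an interval) and for exponential spectra.
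Adding (iii) covers the proportional hazard transform $u^\gamma$ and the dual power transform $1-(1-u)^\gamma$.
It also covers the Wang transform, whose spectrum is $\exp(-\beta\Phi^{-1}(u)-\beta^2/2)$ with $\Phi$ the standard normal distribution function; there the limit in (iii) is zero at both ends.

Prelec's function $\psi(u)=\exp(-\log^\beta(1/u))$ with $\beta\in(0,1)$ has an admissible spectrum, because $\varphi$ is analytic and tends monotonically to infinity at both ends.
However, $u\varphi(u)/\psi(u)=\beta\log^{\beta-1}(1/u)\to0$, so (T) fails.

\begin{proof}[Proof of Corollary \ref{cor:dyadic}]
The spectrum is $\varphi(u)=\sum_{j:u\leq u_j}p_j2^j$.
It is non-increasing and constant near one.
So it is admissible, and $\varphi^*$ satisfies (T) and (R).
Its jump at $u_j$ has size $\delta_j\varphi(u_j)$, and therefore
\begin{equation}\label{eq:jumps}
\frac{\delta_j}2\leq\kappa_j(t)\leq\sum_{|i-j|\leq2}\delta_i\qquad\text{for all }j\geq3\text{ and }t>0 .
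\end{equation}
Write $\Theta(\delta):=\delta^2/\log(e/\delta)$ and $\Theta(0):=0$.

\emph{Step 1:}
Suppose that $\sum_j\Theta(\delta_j)<\infty$.
Then $\delta_j\to0$, so $\varphi(u_{j+1})\leq\frac32\varphi(u_j)$ for large $j$, and a geometric sum gives (T).
Distinguishing whether $\ell\geq\log(e/\delta)$ or not, one sees that $\delta^2/\ell\leq\Theta(\delta)+e^{1-\ell}$ for $\ell\geq1$.
By \eqref{eq:jumps}, $\Lambda_N^2(\varphi)\leq25\sum_j\Theta(\delta_j)+25e$, which is (R).

\emph{Step 2:}
Suppose that the series diverges.
Take a finite set $\mathcal I$ of indices $j\geq3$ with $\delta_j>0$ and $y:=\sum_{j\in\mathcal I}\Theta(\delta_j)\geq1$.
Put $\ell_j:=(3+\log y)\log(e/\delta_j)$.
Then $e^{-\ell_j}\leq\delta_j^3/y\leq\Theta(\delta_j)/y$, so this choice is allowed in \eqref{eq:Lambda} for large $N$.
By \eqref{eq:jumps}, $\Lambda_N^2(\varphi)\geq y/(12+4\log y)$.
As $y$ can be arbitrarily large, (R) fails. This proves (i).

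\emph{Step 3:}
In (ii) we have $\varphi(u)\asymp u^{\gamma-1}$, so (T) holds and the upper bound follows from Theorem \ref{thm:rate}.
Moreover $\delta_j\geq1-2^{\gamma-1}$, so the $\kappa_j$ are bounded below.
Taking all $\ell_j$ equal to $\log\log_2N$ gives $\Lambda_N^2(\varphi)\geq c\log N/\log\log N$.
Apply Proposition \ref{prop:many} with a large constant multiple $N'$ of $N$ in place of $N$.
Its last assertion ensures that $N\leq n\leq N'$.
Since $\mathcal E_n$ is non-increasing in $n$, we get $\mathcal E_N\geq\mathcal E_n\geq c\Lambda_{N'}(\varphi)/\sqrt{N'}$, as required.
\end{proof}

\begin{remark}\label{rem:plugin}
Choose the weights $p_j$ so that $\delta_j=(j\log j)^{-1/2}$ for large $j$.
Then the series in Corollary \ref{cor:dyadic} converges, although $\sum_j\delta_j^2=\infty$.
For a finite set of large indices, put $\|\delta\|^2:=\sum_j\delta_j^2$.
Let $X$ be the step loss with levels $u_j$ and weights $\delta_j/(\|\delta\|\varphi(u_j)\sqrt{u_j})$.
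As in Proposition \ref{prop:many}, $\sigma(X)\leq C$.

The one-sided slopes of $\psi$ at $u_j$ are $\varphi(u_j)$ and $(1-\delta_j)\varphi(u_j)$.
Hence $\sqrt m(\widehat T_m-\rho(X))$ converges weakly to
\[
\sum_j\frac{\delta_j}{\|\delta\|}\big(\zeta_j-\delta_j\max\{\zeta_j,0\}\big),
\]
where $\sqrt{u_j}\,\zeta_j$ is the value of a Brownian bridge at $u_j$.
This limit has mean at most $-c\|\delta\|$.
Its variance is at most $C$ by Gebelein's maximal correlation inequality, since $\zeta_j$ and $\zeta_k$ have correlation at most $2^{-|j-k|/2}$.

Thus, for large $\|\delta\|$ and then large $m$, a plug-in estimator on a block of size $m$ falls short of $\rho(X)$ by at least $c\|\delta\|\sigma(X)/\sqrt m$ with probability close to one.
The same then holds for the median of such blocks, and for the truncated estimator of \cite{BE}, which lies between two central quantiles of the blocks.
Since $\|\delta\|$ can be arbitrarily large, with blocks of size $m\asymp\varepsilon^{-2}$ neither satisfies (c) in Theorem \ref{thm:main}, whereas the corrected estimator does.
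\end{remark}

\end{document}
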